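\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\newcommand{\id}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Optimal gentle certification of every finite-dimensional quantum state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A measurement is $\alpha$-gentle if it moves every state by at most $\alpha$ in trace distance. Butucea, Johannes and Stein proved that fixed locally gentle measurements certify the maximally mixed state in dimension $d$ to accuracy $\epsilon$ with $\Theta(d^3/(\alpha^2\epsilon^2))$ copies, and asked for the optimal rate of randomized measurements. We determine the minimax separation rate around \emph{every} reference state, in every dimension and for every amount of shared randomness. The upper and lower bounds match up to a constant factor, uniformly over $\alpha$ bounded away from $1$. The rate is an explicit functional of the product measure $w\otimes w$, where the tails of $w$ are the square roots of the spectral tails of a slightly depolarized reference state. Choosing measurements adaptively, or returning to copies already measured, does not improve on randomization. For a flat state of rank $r$, the number of copies is of order $\min\{r^3+\epsilon^{-2},(rd)^{3/2}\}/(\alpha^2\epsilon^2)$ for fixed measurements and $\min\{r^2+\epsilon^{-2},rd\}/(\alpha^2\epsilon^2)$ for randomized or adaptive ones. The lower bound uses a prior generated by a constrained random walk on a factor of the density matrix.
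\end{abstract}

\section{Introduction}

Learning about a quantum system disturbs it. If the system is needed again afterwards, the experimenter must limit the disturbance and will need more copies. We study this cost for state certification. Given $n$ copies of an unknown state $\rho$ on $\mathbb C^d$, $d\ge2$, and a known reference state $\rho_0$, the task is to test
\begin{equation}\label{eq:test}
H_0:\rho=\rho_0\qquad\text{vs}\qquad H_1:\norm{\rho-\rho_0}_{Tr}>\epsilon .
\end{equation}
The measurement must be \emph{locally $\alpha$-gentle}: whatever the input and the outcome, each copy ends within trace distance $\alpha$ of its initial state.

\citet{BJS26a} showed that $\Theta(d^3/(\alpha^2\epsilon^2))$ copies are necessary and sufficient when $\rho_0=\id/d$ and the measurements are fixed in advance. Their lower bound holds for $\alpha$ bounded away from $1/2$, and extends to states whose eigenvalues are all at least a constant multiple of $1/d$. Their algorithm assumes a complete set of mutually unbiased bases. For randomized measurements they proved the lower bound $\Omega(d^2/(\alpha^2\epsilon^2))$ and left its optimality open.

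The states one wishes to certify are often pure, of low rank, or have a decaying spectrum, and then the worst-case rate can be far from the truth. We find the optimal rate separately for each $\rho_0$, for fixed, randomized and adaptive measurements.

\subsection{Related Work}

\textbf{State Certification.}
Without a gentleness constraint, the worst-case number of copies is of order $d/\epsilon^2$ for entangled measurements \citep{OW15,BOW19}. It is $d^{3/2}/\epsilon^2$ for randomized or adaptive single-copy measurements \citep{BCL20,CHLL22} and $d^2/\epsilon^2$ for fixed ones \citep{Yu21,LA24a}. Bounds that depend on $\rho_0$ and are tight up to logarithmic factors are due to \citet{CLO22}, \citet{CHLL22} and \citet{OW25}. The importance of off-diagonal perturbations between large and small eigenvalues is already visible in \citet{CLO22}. For two-outcome measurements, \citet{LA24b} obtained the worst-case rates $d^3/\epsilon^2$ (fixed) and $d^2/\epsilon^2$ (randomized). Our test also uses two outcomes, and at $\rho_0=\id/d$ it is a noisy relative of theirs. The idea of perturbing $\rho_0$ in the directions that a fixed measurement sees least is taken from \citet{ACT20} and \citet{LA24a}.

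\medskip
\textbf{Gentleness.}
\citet{AR19} related gentle measurements to differential privacy. Locally gentle inference was then studied for qubits \citep{BJS25}, for certification in dimension $d$ \citep{BJS26a}, and for estimation of low-rank states \citep{BJS26b}. The second of these papers is the closest to ours. We know of no earlier matching bounds for gentle certification of a general reference state.

\medskip
\textbf{Connections to Differential Privacy.}
For locally private testing of discrete distributions, \citet{BB20} gave rates that depend on the null, by testing its large entries individually and its tail in aggregate. \citet{ACHST20} found the worst-case trade-off between sample size and shared randomness. Our dependence on the number of random seeds has the same form as theirs, and we adapt their device of avoiding a few informative directions for every seed. Lower bounds for fully interactive private protocols through the product structure of the likelihood appear in \citet{DR19} and \citet{JMNR19}. The additional difficulty in the quantum problem is the positivity constraint, which couples the entries of $\rho$.

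\section{Main Results}

A \emph{scheme with $K$ seeds} selects one of $K$ locally $\alpha$-gentle product measurements at random. Thus $K=1$ means fixed measurements, $K=2^s$ corresponds to $s$ shared random bits, and $K=\infty$ means unrestricted randomization. An \emph{interactive scheme} may also adapt to earlier outcomes and revisit copies (Definition~\ref{def:schemes}). Let $\epsilon_K^*(\rho_0)$ and $\epsilon^*_{\rm int}(\rho_0)$ be the infimum of the $\epsilon$ for which a scheme of the respective type solves~\eqref{eq:test} with $n$ copies and total error at most $1/3$.

To state the rate, put
\[
u=\min\Big\{\frac12,\frac1{\alpha\sqrt n}\Big\},\qquad \sigma=(1-u)\rho_0+u\frac{\id}{d},
\]
and let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $\sigma$. Define a probability vector $w$ by
\[
W(j)=\Big(\sum_{k>j}\lambda_k\Big)^{1/2},\qquad w_j=W(j-1)-W(j).
\]
Let $\beta(N)$ be the sum of all but the $N$ largest of the $d^2$ products $w_iw_j$, with $\beta(N)=0$ for $N\ge d^2$. Finally, set
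\begin{equation}\label{eq:rate}
g_K(N)=\sqrt N\,\Big(1\vee\frac NK\Big)^{1/4},\qquad
\psi_K=1\wedge\min_{N\in\{1,2,\dots\}}\big\{u\,g_K(N)+\beta(N)\big\}.
\end{equation}
The following statement combines Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\begin{theorem*}[Local Minimax Separation Rate]
Fix $\alpha_0<1$. There are an absolute constant $C$ and a constant $c>0$ depending only on $\alpha_0$ such that, for all $d\ge2$, $n\ge1$, $0<\alpha\le\alpha_0$, $K\in\{1,2,\dots,\infty\}$ and all states $\rho_0$,
\[
c\,\psi_K\le\epsilon^*_K(\rho_0)\le C\,\psi_K
\qquad\text{and}\qquad
c\,\psi_\infty\le\epsilon^*_{\rm int}(\rho_0)\le C\,\psi_\infty .
\]
\end{theorem*}

\textbf{The Price of Gentleness, State by State.}
The formula is evaluated for three families in Appendix~\ref{app:examples}.

\begin{corollary}\label{cor:examples}
Let $\alpha\le\alpha_0<1$. In (i) and (ii), let $\epsilon$ be below a small constant depending only on $\alpha_0$.
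\begin{enumerate}
\item[(i)] For $\rho_0=\id/d$, the optimal number of copies with $K$ seeds is
\[
\Theta\Big(\frac{d^2}{\alpha^2\epsilon^2}\max\Big\{1,\frac d{\sqrt K}\Big\}\Big).
\]
\item[(ii)] If $\rho_0$ is maximally mixed on a subspace of dimension $r$, it is
\[
\Theta\Big(\frac1{\alpha^2\epsilon^2}\min\Big\{g_K(r^2)^2+\frac1{\epsilon^2},\ g_K(rd)^2\Big\}\Big).
\]
This many copies suffice for every $\rho_0$ of rank at most $r$.
\item[(iii)] Let the eigenvalues of $\rho_0$ be proportional to $j^{-1-2q}$, where $q>0$, and let $d\ge8\max\{u^{-1/(2q)},u^{-2}\}$. Put $\chi=3/4$ for $K=1$ and $\chi=1/2$ for $K=\infty$. With constants depending also on $q$,
\[
\epsilon_K^*(\rho_0)\asymp\sqrt u+u^{\frac q{q+\chi}}\big(\log(1/u)\big)^{\frac{\chi(1+q)}{q+\chi}} .
\]
\end{enumerate}
In each case, interactive schemes have the rate given by $K=\infty$.
\end{corollary}

Part (i) with $K=1$ is the main theorem of \citet{BJS26a}, here in every dimension and for every $\alpha_0<1$. With $K=\infty$ it answers their question, and it shows that $2\log_2d$ random bits are enough. Part (ii) improves their bound $O(rd^2/(\alpha^2\epsilon^2))$ for states of rank $r$, and needs no assumption on the rank of $\rho$. For pure states it gives two regimes, one of which has the dimension-free cost $\alpha^{-2}\epsilon^{-4}$. Table~\ref{tab} lists these rates.

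We do not treat the limit $\alpha\to1$. Some restriction on $\alpha$ is necessary, since at $\alpha=1$ the constraint is void and the rates are different.

\medskip
\textbf{Upper Bound via a Staircase of Entries.}
In the eigenbasis of $\rho_0$, the test compares the entries of $\rho$ and $\rho_0$ on a staircase-shaped region. Positivity bounds the remaining entries in terms of the diagonal of $\rho$, and one further observable controls all these bounds at once. Every copy receives a two-outcome measurement. The list of observables is obtained by the probabilistic method.

\medskip
\textbf{Lower Bound via a Constrained Random Walk.}
Around an ill-conditioned state, linear perturbations of the required size need not be positive. We therefore perturb a factor $L$ of a part $L^\top L$ of the state. This creates quadratic terms, which a fixed measurement could detect. To hide them, we move $L$ in small random steps, and before each step we recompute and exclude the most informative directions. Walks in adaptively chosen subspaces come from algorithmic discrepancy theory \citep{Ban10,LM15}.

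\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
\textbf{Reference state}&\textbf{fixed}&\textbf{randomized or interactive}\\\hline
maximally mixed&$d^3$ \ $(*)$&$d^2$ \ $(**)$\\\hline
flat of rank $r$&$\min\{r^3+\epsilon^{-2},(rd)^{3/2}\}$&$\min\{r^2+\epsilon^{-2},rd\}$\\\hline
pure&$\min\{\epsilon^{-2},d^{3/2}\}$&$\min\{\epsilon^{-2},d\}$
\end{tabular}
\caption{Optimal number of copies, in units of $1/(\alpha^2\epsilon^2)$. The entry $(*)$ and the randomized lower bound in $(**)$ are due to \citet{BJS26a}.}
\label{tab}
\end{table}

\section{Background on (quantum) statistics}

\subsection{Quantum states and measurements}

A state is a positive semidefinite matrix of trace one. A measurement is a countable family of nonzero matrices $(M_y)$ with $\sum_yM_y^*M_y=\id$. Applied to $\rho$, it returns $y$ with probability $\Tr[M_y\rho M_y^*]$ and leaves the state $M_y\rho M_y^*/\Tr[M_y\rho M_y^*]$.

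We work in an orthonormal basis $e_1,\dots,e_d$ in which $\sigma=\diag(\lambda_1,\dots,\lambda_d)$, so $\rho_0$ is diagonal too. We write $\Delta=\rho-\rho_0$. For $I\subseteq[d]=\{1,\dots,d\}$, the coordinate projection onto $I$ is $P_I$.

\subsection{Quantum metrics}

We use the Schatten norms $\norm\cdot_1$, $\norm\cdot_F$ and $\norm\cdot_{op}$, and the trace distance $\norm\Delta_{Tr}=\frac12\norm\Delta_1$. The Euclidean norm of a vector is $|\cdot|$. The pure states given by unit vectors $x,y$ are at trace distance $(1-|\langle x,y\rangle|^2)^{1/2}$. Let
\[
\mathcal B=\{A\in\mathbb C^{d\times d}:A=A^*,\ \norm A_{op}\le1\}.
\]

\subsection{Probability metrics}

The two errors of any test between laws $\Prob$ and $\mathbb Q$ sum to at least $1-\norm{\Prob-\mathbb Q}_{TV}$. Moreover,
\[
\norm{\Prob-\mathbb Q}_{TV}^2\le\tfrac12\KL(\Prob,\mathbb Q)
\qquad\text{and}\qquad
\norm{\Prob-\mathbb Q}_{TV}^2\le\tfrac14d_{\chi^2}(\mathbb Q,\Prob).
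\]
We need two further standard facts \citep{BLM13,Ver18}. The first is Gaussian concentration: if $f$ is $L$-Lipschitz and $g$ is a standard Gaussian vector, then $\Prob(f(g)>\E f(g)+t)\le e^{-t^2/(2L^2)}$. The second is the Vapnik--Chervonenkis inequality: if $\Prob_N$ is the empirical measure of $N$ independent draws from a law $\Prob$ on $\mathbb R^k$, then
\begin{equation}\label{eq:VC}
\E\sup_{H}|\Prob_N(H)-\Prob(H)|\le C_{\rm VC}\sqrt{k/N},
\end{equation}
where $H$ ranges over open and closed half-spaces and $C_{\rm VC}$ is an absolute constant.

\section{Gentle measurements}

We use the notion of gentleness of \citet{AR19} and \citet{BJS26a}, required on all states. It is convenient to state it for a single operator.

\begin{definition}
A nonzero matrix $B\in\mathbb C^{d\times d}$ is $\alpha$-gentle if
\[
\norm{\rho-\frac{B\rho B^*}{\Tr[B\rho B^*]}}_{Tr}\le\alpha
\]
for all states $\rho$ with $\Tr[B\rho B^*]>0$. A measurement on $\mathbb C^d$ is $\alpha$-gentle if all its operators are. A tensor product of $n$ such measurements is locally $\alpha$-gentle.
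\end{definition}

\begin{definition}\label{def:schemes}
A scheme with $K$ seeds draws $\omega$ from a distribution on at most $K$ points (countably many if $K=\infty$) and applies a locally $\alpha$-gentle measurement that depends on $\omega$. Both $\omega$ and the outcomes are observed.

An interactive scheme is a measurement on $(\mathbb C^d)^{\otimes n}$ whose operators have the form $M_y=B_{y,1}\otimes\dots\otimes B_{y,n}$, with every $B_{y,i}$ being $\alpha$-gentle.
\end{definition}

Gentleness is invariant under scaling, so every seeded scheme is interactive. More generally, consider a protocol that measures one copy at a time, chooses each step from the earlier outcomes, and may return to a copy. If $y$ is its transcript, let $B_{y,i}$ be the ordered product of the operators applied to copy $i$. The protocol is an interactive scheme whenever these products are $\alpha$-gentle, that is, whenever the accumulated disturbance of each copy is at most $\alpha$.

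The next proposition is a version of the known correspondence between gentleness and privacy; compare \citet[Theorem 2]{BJS26a}, whose second part assumes $\alpha<1/2$. We prove it in Appendix~\ref{app:gentle}.

\begin{proposition}\label{prop:gentle}
Let $0<\alpha\le\alpha_0<1$ and $\gamma=256/(1-\alpha_0^2)^2$.
\begin{enumerate}
\item[(i)] For $A\in\mathcal B$, the operators $M_{\pm1}=((\id\pm\alpha A)/2)^{1/2}$ form an $\alpha$-gentle measurement $M^A$. Its outcome has mean $\alpha\Tr[A\rho]$.
\item[(ii)] If $B$ is $\alpha$-gentle, then $\lambda_{\max}(B^*B)\le(1+\gamma\alpha)\lambda_{\min}(B^*B)$.
\end{enumerate}
\end{proposition}

For an $\alpha$-gentle $B$, define $A(B)=(\gamma\alpha)^{-1}\big(B^*B/\Tr[B^*B\rho_0]-\id\big)$. By (ii), $A(B)\in\mathcal B$, and for every state $\rho$,
\begin{equation}\label{eq:LR}
\frac{\Tr[B^*B\rho]}{\Tr[B^*B\rho_0]}=1+\gamma\alpha\Tr[A(B)\Delta]\ge\frac1{1+\gamma}.
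\end{equation}

\section{Quantum state certification}

Write $\Prob_\rho$ for the law of the observations when a scheme is applied to $\rho^{\otimes n}$. The total error of a test $\varphi$ is
\[
\Prob_{\rho_0}(\varphi=1)+\sup_{\norm{\rho-\rho_0}_{Tr}>\epsilon}\Prob_\rho(\varphi=0),
\]
where the supremum of the empty set is zero. Both bounds are proved through an equivalent form of the rate, which we derive first.

The vector $w$ need not be monotone. Let $\widetilde W$ be the greatest convex minorant of $W$ on $\{0,\dots,d\}$, and put
\[
v_j=\widetilde W(j-1)-\widetilde W(j),\qquad V_j=\sum_{k\ge j}v_k=\widetilde W(j-1).
\]
Call $j$ a \emph{knot} if $j\in\{0,d\}$ or $v_j>v_{j+1}$. At a knot, $\widetilde W=W$. If $j<j'$ are consecutive knots, then $v$ is constant on $(j,j']$ and equals the average of $w$ there. In particular, $v$ is a positive nonincreasing probability vector.

\begin{lemma}\label{lem:calibration}
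For all $i$ we have $v_iV_i\le\lambda_i$. Moreover, for every $K$ there is $\kappa\in(0,1]$ such that
\[
F=\sum_{i,j}\min\{\kappa,v_iv_j\}\qquad\text{and}\qquad D=F/\kappa
\]
satisfy $D\ge1$, $F=u\,g_K(D)$ and $F/8\le\psi_K\le2F$.
\end{lemma}

\begin{proof}
Let $b$ be the smallest knot with $b\ge i$. Then $W(i-1)-W(b)\ge\widetilde W(i-1)-\widetilde W(b)=(b-i+1)v_i$. Since the eigenvalues are nonincreasing,
\[
\lambda_i\ge\frac{W(i-1)^2-W(b)^2}{b-i+1}\ge v_iW(i-1)\ge v_iV_i .
\]
This also gives $w_i=\lambda_i/(W(i-1)+W(i))\ge v_i/2$.

As a function of $\kappa\in(0,1]$, $F$ is continuous and $\kappa\le F\le d^2\kappa$. The difference $F-u\,g_K(F/\kappa)$ is negative for small $\kappa$ and equals $1-u>0$ at $\kappa=1$. Choose $\kappa$ to be one of its zeros.

Let $F_w=\sum_{i,j}\min\{\kappa,w_iw_j\}$. From $w\ge v/2$ we get $F_w\ge F/4$. Jensen's inequality, applied on each product of two intervals between consecutive knots, gives $F_w\le F$. Hence at most $D$ of the products $w_iw_j$ reach $\kappa$, and the others sum to at most $F$. So $\beta(\lfloor D\rfloor)\le F$ and $\psi_K\le2F$.

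Conversely, $F/4\le F_w\le\kappa N+\beta(N)$ for all $N$. If $N\le D/8$, this gives $\beta(N)\ge F/8$. If $N>D/8$, then $F\le u\,g_K(8N)\le8u\,g_K(N)$. As $F\le1$, we conclude that $\psi_K\ge F/8$.
\end{proof}

From now on $\kappa$, $F$ and $D$ are as in the lemma. The number $D$ plays the role of the effective number of parameters. We record that
\begin{equation}\label{eq:calibration}
u\le F\le1,\qquad \kappa F=\frac{F^2}D=u^2\Lambda,\qquad\text{where }\Lambda=\Big(1\vee\frac DK\Big)^{1/2}.
\end{equation}

\subsection{A locally gentle test adapted to the reference state}

The first lemma bounds the trace norm using $O(D)$ entries of $\Delta$ and one expectation value.

\begin{lemma}\label{lem:staircase}
Suppose $F<1$. There are integers $a\ge1$ and $c_1,\dots,c_a\in[a,d]$ with $\sum_ic_i\le2D$, and a matrix $A_0\in\mathcal B$, such that every state $\rho$ satisfies
\[
\norm\Delta_1\le3\sqrt D\,|\Delta|_*+\frac{9F}u\Tr[A_0\Delta]+36F,
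\qquad\text{where }|\Delta|_*^2=\sum_{i\le a}\frac1{c_i}\sum_{j\le c_i}|\Delta_{ij}|^2 .
\]
\end{lemma}

\begin{proof}
Let $a=\#\{i:v_i^2\ge\kappa\}$ and $b_i=\#\{j:v_iv_j\ge\kappa\}$ for $i\in[d]$. Since $F<1$, we have $a\ge1$. The $b_i$ are nonincreasing, $b_i\ge a$ for $i\le a$, and $\sum_ib_i\le D$. The numbers $a$ and $b_i$ are knots, so
\begin{equation}\label{eq:tails}
W(a)^2=\sum_{i,j>a}v_iv_j\le F,\qquad\sum_{i=1}^dv_iW(b_i)=\sum_{v_iv_j<\kappa}v_iv_j\le F .
\end{equation}

For $i\le a$ with $b_i>d/2$, set $c_i=d$. Divide the other $i\le a$ into the groups
\[
G_s=\{i\le a:\ b_i\le d/2,\ 2^{-s-1}<W(b_i)\le2^{-s}\},\qquad s=0,1,\dots
\]
Below, $s$ ranges over the nonempty groups. Put $p_s=\min G_s-1$ and $\bar b_s=\min_{i\in G_s}b_i$, and set $c_i=\bar b_s$ for $i\in G_s$. Then $a\le c_i\le2b_i$ for all $i\le a$, as required. Also $p_s<a\le\bar b_s\le d/2$, and therefore $W(\bar b_s)^2\ge u/2$.

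For $i\le a$, membership in $G_s$ depends only on $v_i$. Hence $p_s$ is a knot and $W(p_s)=\sum_{i>p_s}v_i$. If $i>p_s$, then $W(b_i)>2^{-s-1}$. Summing a geometric series and using~\eqref{eq:tails},
\begin{equation}\label{eq:corners}
\sum_sW(p_s)W(\bar b_s)\le\sum_iv_i\sum_{s:\,p_s<i}2^{-s}\le4\sum_iv_iW(b_i)\le4F .
\end{equation}

Let $P=P_{[a]}$, $Q=\id-P$, $Q_s=\id-P_{[\bar b_s]}$ and $\vartheta_s=W(\bar b_s)/W(p_s)\le1$. Define
\[
O=Q+\sum_s\big(\vartheta_sP_{G_s}+\vartheta_s^{-1}Q_s\big).
\]
We have $\Tr[P_{G_s}\sigma]\le W(p_s)^2$ and $\Tr[Q_s\sigma]=W(\bar b_s)^2$. Thus~\eqref{eq:tails} and~\eqref{eq:corners} give $\Tr[O\sigma]\le9F$. As $\rho_0\preceq2\sigma$, it follows that $\Tr[O\rho_0]\le18F$. Next, $\vartheta_s^{-1}\le2W(p_s)W(\bar b_s)/u$, so $\norm O_{op}\le1+8F/u\le9F/u$. We take $A_0=uO/(9F)$.

Since $\Delta=P\Delta+Q\Delta P+Q\Delta Q$,
\[
\norm\Delta_1\le2\norm{P\Delta}_1+\Tr[Q\rho]+\Tr[Q\rho_0].
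\]
Because $\rho_0$ is diagonal, $P\Delta=\Delta'+\sum_sP_{G_s}\rho Q_s$, where $\Delta'$ retains the entries of $\Delta$ with $i\le a$ and $j\le c_i$. The norm $\norm{\Delta'}_1$ is at most the sum of the Euclidean norms of its rows. By Cauchy--Schwarz, this sum is at most $\sqrt{2D}\,|\Delta|_*$. Finally,
\[
2\norm{P_{G_s}\rho Q_s}_1\le2\norm{P_{G_s}\rho^{1/2}}_F\norm{\rho^{1/2}Q_s}_F
\le\vartheta_s\Tr[P_{G_s}\rho]+\vartheta_s^{-1}\Tr[Q_s\rho].
\]
Adding these bounds gives
\[
\norm\Delta_1\le3\sqrt D\,|\Delta|_*+\Tr[O\rho]+\Tr[O\rho_0]
=3\sqrt D\,|\Delta|_*+\Tr[O\Delta]+2\Tr[O\rho_0].\qedhere
\]
\end{proof}

Next we find a short list of observables, almost all of which detect any given $\Delta$. The proof is a small-ball argument of the kind used by \citet{KM15}.

\begin{lemma}\label{lem:observables}
In the setting of Lemma~\ref{lem:staircase}, let $\eta=1/4800$. There is an absolute constant $C_1$ such that, for every integer $N\ge C_1D$, there are $A_1,\dots,A_N\in\mathcal B$ with
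\[
\#\{k\in[N]:|\Tr[A_k\Delta]|<\eta|\Delta|_*\}\le N/100\qquad\text{for all Hermitian }\Delta .
\]
\end{lemma}

\begin{proof}
Let $G$ and $G'$ be independent real $d\times d$ matrices with independent $\mathcal N(0,1/c_i)$ entries at the positions $i\le a$, $j\le c_i$, and zeros elsewhere. Let $X$ be the Hermitian part of $G+\mathrm iG'$. Then
\[
\Tr[X\Delta]=\sum_{i,j}\big(G_{ij}\operatorname{Re}\Delta_{ij}+G'_{ij}\operatorname{Im}\Delta_{ij}\big)\sim\mathcal N(0,|\Delta|_*^2).
\]

For a real unit vector $x$ supported on $[a]$, we have $\E|G^\top x|^2=1$. Since $c_i\ge a$, the norm $|G^\top x|$ is an $a^{-1/2}$-Lipschitz function of the underlying standard Gaussians. Hence $\Prob(|G^\top x|>6)\le e^{-25a/2}$. A $1/2$-net of the sphere with at most $5^a$ points gives $\Prob(\norm G_{op}>12)\le(5e^{-25/2})^a$. Consequently $\Prob(\norm X_{op}>24)\le10^{-4}$.

The event $\{|\Tr[X\Delta]|<|\Delta|_*/200\}$ has probability at most $0.004$. It is empty or a difference of two nested half-spaces in the space of the Gaussian entries, whose dimension is at most $4D$. Take independent copies $X_1,\dots,X_N$ of $X$. By~\eqref{eq:VC},
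\[
\E\sup_\Delta\frac1N\#\Big\{k:|\Tr[X_k\Delta]|<\frac{|\Delta|_*}{200}\ \text{ or }\ \norm{X_k}_{op}>24\Big\}
\le0.0041+4C_{\rm VC}\sqrt{D/N}.
\]
For large $C_1$ this is at most $0.01$. Fix a realization for which the supremum is at most $0.01$. Set $A_k=X_k/24$ if $\norm{X_k}_{op}\le24$, and $A_k=0$ otherwise.
\end{proof}

We can now describe the test. Put
\[
K'=\min\{K,\lceil D\rceil\},\qquad m=\Big\lceil\frac{C_1D}{K'}\Big\rceil,\qquad n_0=\Big\lceil\frac n2\Big\rceil,\qquad\ell=\Big\lfloor\frac n{4m}\Big\rfloor .
\]
Note that $m\le C_2\Lambda^2\le C_2D$ with $C_2=C_1+1$. Take the observables of Lemma~\ref{lem:observables} with $N=K'm$, and divide them into $K'$ blocks of size $m$. The seed selects a block $\mathcal I$ uniformly at random.

Apply $M^{A_0}$ to $n_0$ copies, and let $Y_0$ be the average outcome minus $\alpha\Tr[A_0\rho_0]$. For each $k\in\mathcal I$, apply $M^{A_k}$ to two fresh batches of $\ell$ copies. Let $Y_k$ and $Y_k'$ be the two averages, each minus $\alpha\Tr[A_k\rho_0]$. This uses at most $n$ copies, and is locally $\alpha$-gentle by Proposition~\ref{prop:gentle}(i). With $U=\sum_{k\in\mathcal I}Y_kY_k'$, define
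\begin{equation}\label{eq:phi}
\varphi=1\quad\Longleftrightarrow\quad Y_0>\frac5{\sqrt{n_0}}\quad\text{or}\quad U>\frac{5\sqrt m}\ell .
\end{equation}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ such that the test~\eqref{eq:phi} has total error at most $1/3$ whenever $C_0F\le\epsilon<1$. Consequently $\epsilon^*_{\rm int}(\rho_0)\le\epsilon_K^*(\rho_0)\le8C_0\psi_K$.
\end{theorem}

\begin{proof}
We take $C_0\ge36$ large. Then $u\le F<1/2$, so $\alpha^2u^2=1/n$. By~\eqref{eq:calibration}, $n\ge u^{-2}\ge D/F^2\ge C_0^2D\ge4m$. Hence $\ell\ge n/(8m)$.

Condition on the seed. The averages are independent. Their means are $\delta_k=\alpha\Tr[A_k\Delta]$, and their variances are at most $1/n_0$ for $k=0$ and $1/\ell$ otherwise. Writing $\xi=\sum_{k\in\mathcal I}\delta_k^2$, we get
\[
\E U=\xi,\qquad\Var U\le\frac m{\ell^2}+\frac{2\xi}\ell .
\]
Under $H_0$, Chebyshev's inequality bounds the probability of rejection by $2/25$.

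Under $H_1$ we have $\norm\Delta_1>2C_0F$. Lemma~\ref{lem:staircase} and~\eqref{eq:calibration} show that
\[
\Tr[A_0\Delta]>\frac{C_0u}{18}\qquad\text{or}\qquad|\Delta|_*^2>\frac{C_0^2F^2}{36D}=\frac{C_0^2u^2\Lambda}{36}.
\]
In the first case $\delta_0>C_0/(18\sqrt n)\ge10/\sqrt{n_0}$, so the test accepts with probability at most $1/25$.

In the second case we use Lemma~\ref{lem:observables} and Markov's inequality. With probability at least $0.98$ over the seed, at least half of the $k\in\mathcal I$ satisfy $|\Tr[A_k\Delta]|\ge\eta|\Delta|_*$. For such a seed, $\Lambda\ge\sqrt{m/C_2}$ and $n\le8m\ell$ give
\[
\xi\ge\frac{\eta^2C_0^2\,m\Lambda}{72n}\ge\frac{\eta^2C_0^2}{576\sqrt{C_2}}\cdot\frac{\sqrt m}\ell\ge\frac{100\sqrt m}\ell .
\]
Acceptance then requires $U\le\xi/2$, which has probability at most $4\Var U/\xi^2\le0.0804$. The total error is at most $0.08+0.02+0.0804<1/3$.

The alternative is empty for $\epsilon\ge1$. Thus $\epsilon_K^*(\rho_0)\le C_0F$ in all cases, and Lemma~\ref{lem:calibration} gives the last assertion.
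\end{proof}

\section{Optimality of the algorithm}

\begin{theorem}\label{thm:lower}
Let $\alpha\le\alpha_0<1$. There is $c>0$, depending only on $\alpha_0$, such that for all $d\ge2$, $n\ge1$, $K$ and $\rho_0$,
\[
\epsilon_K^*(\rho_0)\ge c\,\psi_K\qquad\text{and}\qquad\epsilon^*_{\rm int}(\rho_0)\ge c\,\psi_\infty .
\]
\end{theorem}

We first choose the entries to perturb and their weights, then construct the prior, and finally bound the divergences.

\begin{lemma}\label{lem:profile}
Suppose $D\ge256$. There are disjoint sets $I,J\subset[d]$, numbers $t_i>0$ for $i\in I$, and numbers $h_{ij}\ge0$ for $(i,j)\in I\times J$, such that:
\begin{enumerate}
\item[(a)] $\sum_it_i\le F$, \ $t_ih_{ij}\le\kappa$, \ and \ $F/32\le\sum_{i,j}t_ih_{ij}\le F/2$;
\item[(b)] all row sums and column sums of $(h_{ij})$ are at most $1$;
\item[(c)] $t_i\le4\lambda_i$ for $i\in I$, \ and \ $\sum_it_i^2h_{ij}/\lambda_i\le16\lambda_j$ for $j\in J$.
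\end{enumerate}
\end{lemma}

\begin{proof}
Give the pair $(i,j)\in[d]^2$ the weight $f_{ij}=\min\{\kappa,v_iv_j\}$, and put $t_i=\sum_{j=1}^df_{ij}$ for $i\in[d]$. The $t_i$ sum to $F$. Call $(i,j)$ \emph{good} if
\[
t_i\le4v_iV_j\qquad\text{and}\qquad t_j\le4v_jV_i .
\]
For fixed $i$, the indices $j$ violating the first inequality, if there are any, form a segment $\{j_0,\dots,d\}$. Its weight is at most $v_iV_{j_0}<t_i/4$. By symmetry, the good pairs have total weight at least $F/2$.

Since $f_{ii}\le\kappa$ and $f_{ii}\le\sqrt\kappa\,v_i$, we have $f_{ii}f_{jj}\le\kappa f_{ij}$. So the diagonal has weight at most $\sqrt{\kappa F}=F/\sqrt D\le F/16$. The good pairs with $i<j$ therefore have weight between $F/8$ and $F/2$.

Assign each index to $I$ or $J$ by an independent fair coin, and keep the good pairs with $i<j$, $i\in I$ and $j\in J$. Some assignment keeps weight at least $F/32$. Fix it, and delete from $I$ the indices that occur in no kept pair. Set $h_{ij}=f_{ij}/t_i$ for kept pairs and $h_{ij}=0$ otherwise. This gives (a) and the bound on the row sums.

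As $f_{ij}$ is nonincreasing in $j$, we have $h_{ij}\le1/j$. Column $j$ has fewer than $j$ nonzero entries, which proves (b).

For a kept pair, Lemma~\ref{lem:calibration} gives $t_i\le4v_iV_j\le4v_iV_i\le4\lambda_i$ and $t_it_j\le16v_iV_iv_jV_j\le16\lambda_i\lambda_j$. Hence
\[
\sum_i\frac{t_i^2h_{ij}}{\lambda_i}\le\frac{16\lambda_j}{t_j}\sum_{i=1}^df_{ij}=16\lambda_j.\qedhere
\]
\end{proof}

A probability measure $\mu$ on $\mathcal B$ defines a positive semidefinite bilinear form on Hermitian matrices,
\[
\langle X,Y\rangle_\mu=\int\Tr[AX]\Tr[AY]\,d\mu(A),\qquad\norm X_\mu^2=\langle X,X\rangle_\mu .
\]
Each seed of a scheme will give one such form.

\begin{proposition}\label{prop:walk}
Suppose $D\ge256$, and let $I,J$ be as in Lemma~\ref{lem:profile}. If $K<\infty$, let $\mu_1,\dots,\mu_K$ be probability measures on $\mathcal B$. There is a random real symmetric matrix $\Gamma$, taking finitely many values, with the following properties.
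\begin{enumerate}
\item[(i)] $\E\big(\Tr[A\Gamma]\big)^2\le u^2\Lambda$ for all $A\in\mathcal B$.
\item[(ii)] If $K<\infty$, then $\E\exp\langle Y,\Gamma\rangle_{\mu_\omega}\le\exp\big(64u^2\norm Y_{\mu_\omega}^2/\Lambda\big)$ for all $\omega\in[K]$ and all Hermitian $Y$.
\item[(iii)] On an event $\mathcal G$ of probability at least $0.98$, the matrix $\sigma+\Gamma$ is a state and $\norm{P_I\Gamma P_J}_1\ge10^{-6}F$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The walk.}
Identify $\mathbb R^{I\times J}$ with the real $d\times d$ matrices supported on $I\times J$, equipped with the Frobenius inner product. For $x$ in this space, put
\[
\hat x_{ij}=\sqrt{h_{ij}}\,x_{ij},\qquad\Phi(x)=\sum_{i,j}t_ix_{ij}^2 .
\]
Let $R$ be the diagonal matrix with entries $R_i=t_i/(8\sqrt{\lambda_i})$ on $I$ and zero elsewhere. We also extend $\diag(t)$ by zero outside $I$.

Fix a large integer $T$ and let $H_0=0$. Given $H_k\in\mathbb R^{I\times J}$, define
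\[
L_k=P_I\sigma^{1/2}+RH_k,\qquad\mathcal L_kx=L_k^\top R\hat x+\hat x^\top RL_k .
\]
Let $\Pi_k$ be the orthogonal projection onto the subspace of those $x\in\mathbb R^{I\times J}$ that satisfy
\begin{equation}\label{eq:constraints}
\Tr[\mathcal L_kx]=0,\qquad\sum_{i,j}t_i(H_k)_{ij}\hat x_{ij}=0,
\end{equation}
and, if $K<\infty$, are orthogonal to $p=\lfloor D/(128K)\rfloor$ leading eigenvectors of each of the $K$ quadratic forms $x\mapsto\norm{\mathcal L_kx}_{\mu_\omega}^2$. This subspace has codimension at most $2+D/128\le D/64$. With a fresh array $\zeta_k\in\{\pm1\}^{I\times J}$ of independent uniform signs, set
\[
x_k=T^{-1/2}\Pi_k\zeta_k,\qquad H_{k+1}=H_k+\hat x_k,\qquad
\Gamma=\sum_{k=0}^{T-1}1_{\{\Phi(H_k)\le F\}}\,\mathcal L_kx_k .
\]
Write $\E_k$ for the expectation given $\zeta_0,\dots,\zeta_{k-1}$. The step $x_k$ has conditional mean zero and conditional covariance $\Pi_k/T$. So every positive semidefinite quadratic form $q$ determined by the past satisfies
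\begin{equation}\label{eq:domination}
\E_k\,q(x_k)\le\frac1T\sum_{i\in I,\,j\in J}q(e_ie_j^\top).
\end{equation}

\emph{Proof of (i).}
Let $A\in\mathcal B$ and let $A'$ be its entrywise real part. Then $A'$ is symmetric and $\norm{A'}_{op}\le1$. Since $\mathcal L_kx$ is real symmetric,
\[
\Tr[A\,\mathcal L_kx]=2\sum_{i,j}R_i\sqrt{h_{ij}}\,(L_kA')_{ij}\,x_{ij}.
\]
Lemma~\ref{lem:profile} gives $R_i^2h_{ij}\le\kappa t_i/(64\lambda_i)$ and $R_i^2\le\lambda_i$. As $I$ and $J$ are disjoint, row $i$ of $L_k$ has squared norm at most $\lambda_i(1+\sum_j(H_k)_{ij}^2)$. The same bound holds for row $i$ of $L_kA'$. Therefore, when $\Phi(H_k)\le F$,
\begin{equation}\label{eq:trace}
\sum_{i,j}\big(\Tr[A\,\mathcal L_k(e_ie_j^\top)]\big)^2\le\frac\kappa{16}\big(F+\Phi(H_k)\big)\le\kappa F=u^2\Lambda .
\end{equation}
Martingale increments are orthogonal, so~\eqref{eq:domination} and~\eqref{eq:trace} prove (i).

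\emph{Proof of (ii).}
Suppose $\Phi(H_k)\le F$. Integrating~\eqref{eq:trace} shows that the form $\norm{\mathcal L_kx}_{\mu_\omega}^2$ has trace at most $u^2\Lambda$. Its $p$ leading eigenvectors are orthogonal to the range of $\Pi_k$, and $p+1\ge\Lambda^2/128$. So on this range
\[
\norm{\mathcal L_kx}_{\mu_\omega}^2\le\frac{u^2\Lambda}{p+1}\norm x_F^2\le\frac{128u^2}\Lambda\norm x_F^2 .
\]
By Cauchy--Schwarz, $\langle Y,\mathcal L_kx_k\rangle_{\mu_\omega}$ is a linear functional of $\zeta_k$ with squared norm at most $128u^2\norm Y_{\mu_\omega}^2/(\Lambda T)$. Independent signs satisfy $\E e^{\langle z,\zeta\rangle}\le e^{|z|^2/2}$. Applying this conditionally at each of the $T$ steps proves (ii).

\emph{Proof of (iii): positivity.}
By~\eqref{eq:domination} and Lemma~\ref{lem:profile}(b),(c),
\[
\E_k[\hat x_k^\top R^2\hat x_k]\preceq\frac{P_J\sigma}{4T},\qquad\E_k[\hat x_k\hat x_k^\top]\preceq\frac\id T .
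\]
Also $T\,\E_k\Phi(\hat x_k)=\sum_{i,j}t_ih_{ij}(\Pi_k)_{ij,ij}$. The diagonal entries of $\Pi_k$ lie in $[0,1]$, and $\sum_{i,j}(1-(\Pi_k)_{ij,ij})\le D/64$. Lemma~\ref{lem:profile}(a) then gives
\[
\frac F{64}=\frac F{32}-\frac{\kappa D}{64}\le T\,\E_k\Phi(\hat x_k)\le\frac F2 .
\]
Since $\norm{x_k}_F^2\le d^2/T$, each of these three quadratic expressions in $\hat x_k$ is bounded by $C'/T$, with $C'$ independent of $T$. The sum over $k$ of each therefore differs from the sum of its conditional means by a martingale with second moment $O(1/T)$. The matrices $\hat x_k^\top R^2\hat x_k$ are supported on $J\times J$, where $\sigma$ is positive definite. So for $T$ large enough, with probability at least $0.99$,
\begin{equation}\label{eq:LLN}
\sum_k\hat x_k^\top R^2\hat x_k\preceq P_J\sigma,\qquad
\sum_k\hat x_k\hat x_k^\top\preceq2\cdot\id,\qquad
\frac F{100}\le\sum_k\Phi(\hat x_k)\le F .
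\end{equation}

Assume~\eqref{eq:LLN}. The second constraint in~\eqref{eq:constraints} gives $\Phi(H_k)=\sum_{l<k}\Phi(\hat x_l)\le F$, so all the indicators in $\Gamma$ equal one. Telescoping the identity
\[
L_{k+1}^\top L_{k+1}-L_k^\top L_k=\mathcal L_kx_k+\hat x_k^\top R^2\hat x_k
\]
yields
\[
\sigma+\Gamma=L_T^\top L_T+\Big((\id-P_I)\sigma-\sum_k\hat x_k^\top R^2\hat x_k\Big)\succeq0 .
\]
The first constraint gives $\Tr\Gamma=0$. Hence $\sigma+\Gamma$ is a state.

\emph{Proof of (iii): separation.}
The matrix $H_k^\top R^2\hat x_k$ is supported on $J\times J$. On the event~\eqref{eq:LLN} we therefore have $P_I\Gamma P_J=\frac18\diag(t)H_T$. Put
\[
S=H_TH_T^\top,\qquad\nu_r=\sum_{i\in I}t_i\,(S^{r/2})_{ii}\quad(r=1,2,4).
\]
The matrix $H_T$ is $S^{1/2}$ times an orthogonal matrix, so $\norm{\diag(t)H_T}_1\ge\Tr[\diag(t)S^{1/2}]=\nu_1$. By the spectral theorem, the $\nu_r$ are moments of one positive measure. H\"older's inequality gives $\nu_1\ge\nu_2^{3/2}\nu_4^{-1/2}$. On~\eqref{eq:LLN} we have $\nu_2=\Phi(H_T)\ge F/100$, so it remains to bound $\nu_4$.

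Write $S=S'+\sum_k\hat x_k\hat x_k^\top$, where $S'=\sum_k(\hat x_kH_k^\top+H_k\hat x_k^\top)$ is a sum of martingale differences. From~\eqref{eq:domination} we get $\E(H_k)_{ij}^2\le h_{ij}$. Hence every row and every column of $H_k$ has expected squared norm at most $1$. Using~\eqref{eq:domination} and Lemma~\ref{lem:profile}(b) again, for $i\in I$,
\begin{align*}
\E|\hat x_kH_k^\top e_i|^2&\le\frac1T\sum_j\Big(\sum_{i'}h_{i'j}\Big)\E(H_k)_{ij}^2\le\frac1T,\\
\E|H_k\hat x_k^\top e_i|^2&\le\frac1T\sum_jh_{ij}\,\E|H_ke_j|^2\le\frac1T .
\end{align*}
Thus $\E|S'e_i|^2\le4$. By Markov's inequality, $\sum_it_i|S'e_i|^2\le400F$ with probability at least $0.99$. Let $\mathcal G$ be the intersection of this event with~\eqref{eq:LLN}. On $\mathcal G$,
\[
\nu_4=\sum_it_i|Se_i|^2\le2\cdot400F+2\cdot4F=808F .
\]
It follows that $\nu_1\ge F/30000$ and $\norm{P_I\Gamma P_J}_1\ge\nu_1/8\ge10^{-6}F$.
\end{proof}

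\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\theta=1/(20\gamma^2)$, and recall that $n\alpha^2u^2\le1$. By Lemma~\ref{lem:calibration}, it suffices to prove lower bounds of order $\theta F$.

\emph{Step 1: a bound for interactive schemes.}
Let $\pi$ be a finitely supported prior on states such that
\begin{equation}\label{eq:prior}
\E_\pi\big(\Tr[A\Delta]\big)^2\le11\theta^2u^2\qquad\text{for all }A\in\mathcal B .
\end{equation}
We claim that, for every interactive scheme, any test between $\Prob_{\rho_0}$ and $\E_\pi\Prob_\rho$ has total error at least $1/2$.

By~\eqref{eq:LR}, the likelihood ratio of $\Prob_\rho$ to $\Prob_{\rho_0}$ is $\prod_i(1+\xi_i(y))$, where $\xi_i(y)=\gamma\alpha\Tr[A(B_{y,i})\Delta]$. The single factor $1+\xi_i$ is also a likelihood ratio, namely for the input with $\rho$ in position $i$ and $\rho_0$ elsewhere. Hence $\E_{\rho_0}\xi_i=0$. Moreover $\xi_i-\log(1+\xi_i)\le\xi_i^2/(1+\xi_i)\le(1+\gamma)\xi_i^2$. The law of $y$ under $\rho_0$ does not depend on $\rho$, so we may exchange the expectations to obtain
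\[
\E_\pi\KL(\Prob_{\rho_0},\Prob_\rho)\le(1+\gamma)\sum_{i=1}^n\E_{\rho_0}\E_\pi\xi_i^2\le11(1+\gamma)\gamma^2\theta^2\le\frac12 .
\]
The claim follows from Pinsker's inequality and convexity.

\emph{Step 2: the case $D<256$.}
Here $F=u\,g_K(D)\le64u$. Let $\pi$ be the point mass at $\rho=(1-\theta u)\rho_0+\theta u\,e_de_d^*$. Then $|\Tr[A\Delta]|\le2\theta u$ on $\mathcal B$, so~\eqref{eq:prior} holds. Since $(\rho_0)_{dd}\le1/d\le1/2$, we have $\norm\Delta_{Tr}\ge\theta u/2\ge\theta F/128$. Step 1 gives the lower bound for interactive schemes, and hence for schemes with $K$ seeds.

\emph{Step 3: the case $D\ge256$ and $K=\infty$.}
Take $\Gamma$ and $\mathcal G$ from Proposition~\ref{prop:walk}, and put
\begin{equation}\label{eq:alternative}
\rho=(1-\theta)\rho_0+\theta(\sigma+\Gamma),\qquad\text{so that}\qquad\Delta=\theta(\Delta_0+\Gamma),\quad\Delta_0=u\Big(\frac\id d-\rho_0\Big).
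\end{equation}
Let $\pi$ be the law of $\rho$ given $\mathcal G$. It is supported on states. As $\Delta_0$ is diagonal, these states satisfy
\[
\norm\Delta_{Tr}\ge\frac\theta2\norm{P_I\Gamma P_J}_1\ge\frac{10^{-6}}2\,\theta F .
\]
We have $|\Tr[A\Delta_0]|\le2u$ on $\mathcal B$, and $\Lambda=1$. Proposition~\ref{prop:walk}(i) bounds the left side of~\eqref{eq:prior} by $2\theta^2(4u^2+u^2)/0.98\le11\theta^2u^2$. Step 1 proves the bound for interactive schemes, and hence for $K=\infty$.

\emph{Step 4: the case $D\ge256$ and $K<\infty$.}
Fix a scheme with $K$ seeds. Let $(M_y^{\omega,i})_y$ be its measurement on copy $i$ under seed $\omega$. Let $\mu_\omega$ be the law of $A(M^{\omega,i}_y)$, where $i$ is uniform on $[n]$ and $y$ is the outcome of that measurement on $\rho_0$. Apply Proposition~\ref{prop:walk} to these measures, and define $\rho$ and $\pi$ as in Step 3. The separation bound of Step 3 still holds. The prior depends on the scheme but not on the realized seed.

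Fix $\omega$. We drop the subscript $\mu_\omega$, and write $\Prob^\omega_\rho$ for the law of the outcomes given the seed. The outcomes are independent. For two states $\rho_0+\Delta$ and $\rho_0+\Delta'$, the usual second moment calculation \citep[see][]{ACT20} and~\eqref{eq:LR} give
\begin{equation}\label{eq:second}
\E_{\rho_0}^\omega\bigg[\frac{d\Prob^\omega_{\rho_0+\Delta}}{d\Prob^\omega_{\rho_0}}\frac{d\Prob^\omega_{\rho_0+\Delta'}}{d\Prob^\omega_{\rho_0}}\bigg]
=\prod_{i=1}^n\big(1+\E_{\rho_0}^\omega[\xi_i\xi_i']\big)\le\exp\big(n\gamma^2\alpha^2\langle\Delta,\Delta'\rangle\big).
\end{equation}
Here $\xi_i$ and $\xi_i'$ are defined as in Step 1, and each factor is nonnegative.

Put $s=\gamma\theta\alpha\sqrt n\,u\le1/20$. By~\eqref{eq:alternative}, the matrix $X=\gamma\alpha\sqrt n\,\Delta$ equals $X_0+X_1$, where $X_0=s\Delta_0/u$ and $X_1=s\Gamma/u$. We have $\norm{X_0}\le2s$, and Proposition~\ref{prop:walk} gives
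\begin{equation}\label{eq:scaled}
\E\norm{X_1}^2\le s^2\Lambda,\qquad\E e^{\langle Y,X_1\rangle}\le e^{64s^2\norm Y^2/\Lambda}.
\end{equation}
Let $\mathcal G_\omega=\mathcal G\cap\{\norm{X_1}^2\le100s^2\Lambda\}$. Then $\Prob(\mathcal G\setminus\mathcal G_\omega)\le0.01$ and $\Prob(\mathcal G_\omega)\ge0.97$. On $\mathcal G_\omega$ we have $\norm X\le12s\sqrt\Lambda$.

Let $\mathbb Q_\omega=\E[\Prob^\omega_\rho\mid\mathcal G_\omega]$, and let $X_1'$ be an independent copy of $X_1$. Apply~\eqref{eq:second}, drop the indicator of the second copy, and use~\eqref{eq:scaled} first for $X_1'$ and then for $X_1$:
\begin{align*}
1+d_{\chi^2}(\mathbb Q_\omega,\Prob^\omega_{\rho_0})
&\le0.97^{-2}\,\E\big[1_{\mathcal G_\omega}\,e^{\langle X,X_0\rangle+\langle X,X_1'\rangle}\big]\\
&\le0.97^{-2}\,e^{9216s^4}\,\E e^{\langle X,X_0\rangle}
\le0.97^{-2}\,e^{4s^2+9472s^4}\le\frac54 .
\end{align*}
Thus $\norm{\mathbb Q_\omega-\Prob^\omega_{\rho_0}}_{TV}\le1/4$. Also $\norm{\mathbb Q_\omega-\E_\pi\Prob^\omega_\rho}_{TV}\le\Prob(\mathcal G\setminus\mathcal G_\omega)/\Prob(\mathcal G)\le0.02$. These bounds hold for every seed. Averaging over $\omega$ gives $\norm{\E_\pi\Prob_\rho-\Prob_{\rho_0}}_{TV}\le0.27$, so every test between these two laws has total error at least $0.73$.
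\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Aaronson and Rothblum(2019)]{AR19}
Aaronson, S. and Rothblum, G.~N. (2019). Gentle measurement of quantum states and differential privacy. In \emph{STOC}.

\bibitem[Acharya et~al.(2020a)]{ACHST20}
Acharya, J., Canonne, C.~L., Han, Y., Sun, Z., and Tyagi, H. (2020a). Domain compression and its application to randomness-optimal distributed goodness-of-fit. In \emph{COLT}.

\bibitem[Acharya et~al.(2020b)]{ACT20}
Acharya, J., Canonne, C.~L., and Tyagi, H. (2020b). Inference under information constraints I: Lower bounds from chi-square contraction. \emph{IEEE Trans. Inform. Theory}, 66(12).

\bibitem[B\u{a}descu et~al.(2019)]{BOW19}
B\u{a}descu, C., O'Donnell, R., and Wright, J. (2019). Quantum state certification. In \emph{STOC}.

\bibitem[Bansal(2010)]{Ban10}
Bansal, N. (2010). Constructive algorithms for discrepancy minimization. In \emph{FOCS}.

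\bibitem[Berrett and Butucea(2020)]{BB20}
Berrett, T.~B. and Butucea, C. (2020). Locally private non-asymptotic testing of discrete distributions is faster using interactive mechanisms. In \emph{NeurIPS}. arXiv:2005.12601.

\bibitem[Boucheron et~al.(2013)]{BLM13}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Bubeck et~al.(2020)]{BCL20}
Bubeck, S., Chen, S., and Li, J. (2020). Entanglement is necessary for optimal quantum property testing. In \emph{FOCS}.

\bibitem[Butucea et~al.(2025)]{BJS25}
Butucea, C., Johannes, J., and Stein, H. (2025). Sample-optimal learning of quantum states using gentle measurements. Preprint.

\bibitem[Butucea et~al.(2026a)]{BJS26a}
Butucea, C., Johannes, J., and Stein, H. (2026a). Optimal gentle measurements of finite-dimensional quantum states. arXiv:2602.04550. Also listed as \emph{Locally gentle state certification for high dimensional quantum systems}.

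\bibitem[Butucea et~al.(2026b)]{BJS26b}
Butucea, C., Johannes, J., and Stein, H. (2026b). Optimal estimation of high-dimensional quantum states using locally gentle measurements. arXiv:2607.24491.

\bibitem[Chen et~al.(2022a)]{CHLL22}
Chen, S., Huang, B., Li, J., and Liu, A. (2022a). Tight bounds for quantum state certification with incoherent measurements. In \emph{FOCS}. arXiv:2204.07155.

\bibitem[Chen et~al.(2022b)]{CLO22}
Chen, S., Li, J., and O'Donnell, R. (2022b). Toward instance-optimal state certification with incoherent measurements. In \emph{COLT}. arXiv:2102.13098.

\bibitem[Duchi and Rogers(2019)]{DR19}
Duchi, J. and Rogers, R. (2019). Lower bounds for locally private estimation via communication complexity. In \emph{COLT}.

\bibitem[Joseph et~al.(2019)]{JMNR19}
Joseph, M., Mao, J., Neel, S., and Roth, A. (2019). The role of interactivity in local differential privacy. In \emph{FOCS}.

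\bibitem[Koltchinskii and Mendelson(2015)]{KM15}
Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}, 2015(23).

\bibitem[Liu and Acharya(2024a)]{LA24a}
Liu, Y. and Acharya, J. (2024a). The role of shared randomness in quantum state certification with unentangled measurements. arXiv:2401.09650.

\bibitem[Liu and Acharya(2024b)]{LA24b}
Liu, Y. and Acharya, J. (2024b). Quantum state testing with restricted measurements. arXiv:2408.17439.

\bibitem[Lovett and Meka(2015)]{LM15}
Lovett, S. and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.}, 44(5).

\bibitem[O'Donnell and Wadhwa(2025)]{OW25}
O'Donnell, R. and Wadhwa, C. (2025). Instance-optimal quantum state certification with entangled measurements. arXiv:2507.06010.

\bibitem[O'Donnell and Wright(2015)]{OW15}
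O'Donnell, R. and Wright, J. (2015). Quantum spectrum testing. In \emph{STOC}.

\bibitem[Vershynin(2018)]{Ver18}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Yu(2021)]{Yu21}
Yu, N. (2021). Sample efficient identity testing and independence testing of quantum states. In \emph{ITCS}.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:gentle}}\label{app:gentle}

(i) The completeness relation and the formula for the mean are immediate. For gentleness we follow the purification argument of \citet{BJS26a}. Let $\Psi$ be a unit vector purifying $\rho$, and let $B=M_{\pm1}\otimes\id$. The spectrum of $B$ lies in $[s_-,s_+]$, where $s_\pm=\sqrt{(1\pm\alpha)/2}$. From $(s_+\id-B)(B-s_-\id)\succeq0$ we get
\[
(s_++s_-)\langle\Psi,B\Psi\rangle\ge|B\Psi|^2+s_+s_-\ge2\sqrt{s_+s_-}\,|B\Psi| .
\]
So the pure states given by $\Psi$ and $B\Psi/|B\Psi|$ are at trace distance at most
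\[
\frac{s_+-s_-}{s_++s_-}=\frac\alpha{(s_++s_-)^2}\le\alpha .
\]
Taking the partial trace does not increase this distance.

(ii) Normalize $\norm B_{op}=1$. Let $x,y$ be orthonormal eigenvectors of $B^*B$ for its largest and smallest eigenvalues, which are $1$ and $s^2$, where $s=|By|$. Then $Bx\perp By$. With $b=\sqrt{1-\alpha^2}$, gentleness on pure states says that
\[
|\langle z,Bz\rangle|\ge b\,|z|\,|Bz|\qquad\text{for all }z\in\mathbb C^d .
\]

Choose a unit vector $\phi$ in the span of $x$ and y that is orthogonal to $Bx$, with its phase chosen so that $\langle x,\phi\rangle\ge0$. Write $z=\phi+\frac b2x=z_1x+z_2y$. Then $z_1\ge b/2$, $|z_2|\le1$, $1\le|z|\le2$, $|Bz|\ge z_1$ and $|\langle z,Bx\rangle|\le b/2$. Therefore
\[
bz_1\le|\langle z,Bz\rangle|\le\frac{bz_1}2+2s ,
\]
which gives $s\ge b^2/8$. For $\alpha>1/4$ we conclude that $s^{-2}\le64/(1-\alpha_0^2)^2\le\gamma\alpha$.

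For $\alpha\le1/4$ we use that the angle $\arccos|\langle\cdot,\cdot\rangle|$ between unit vectors is a metric on pure states. The vectors $x+y$ and $x-y$ are orthogonal, and $B$ moves each of them by an angle of at most $\arcsin\alpha$. Their normalized images have inner product $(1-s^2)/(1+s^2)$. Hence
\[
\frac{1-s^2}{1+s^2}\le\sin(2\arcsin\alpha)\le2\alpha,\qquad\text{so}\qquad s^{-2}\le\frac{1+2\alpha}{1-2\alpha}\le1+8\alpha .
\]
In both cases $s^{-2}\le1+\gamma\alpha$. \qed

\section{Proof of Corollary~\ref{cor:examples}}\label{app:examples}

\emph{Parts (i) and (ii).}
If $\rho_0$ has rank at most $r$, then $W(r)\le\sqrt u$. Keeping the pairs with both indices at most $r$ gives $\beta(r^2)\le2\sqrt u$. Keeping the pairs with at least one index at most $r$ gives $\beta(2rd)\le u$. Hence $\psi_K\lesssim1\wedge\Psi(u)$, where
\[
\Psi(u)=\min\big\{u\,g_K(r^2)+\sqrt u,\ u\,g_K(rd)\big\}.
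\]

Now let $\rho_0$ be flat of rank $r$. From $w_j\ge\lambda_j/(2W(j-1))$ we get $w_j\ge1/(4r)$ for $j\le r$, and $w_j\ge\sqrt u/(4d)$ for all $j$. Thus $\beta(N)\ge1/32$ for $N\le r^2/2$, and $\beta(N)\ge\sqrt u/32$ for $N\le rd/2$. Considering separately the ranges $N\le r^2/2$, $r^2/2<N\le rd/2$ and $N>rd/2$ gives $\psi_K\gtrsim1\wedge\Psi(u)$.

We have $\Psi(1/2)\ge1/2$, and $\Psi(tu)\le\sqrt t\,\Psi(u)$ for $t\le1$. So for small $\epsilon$, the optimal $n$ is found up to constants by solving $\Psi(u)=\epsilon$ with $u^{-2}=n\alpha^2$. This gives (ii), and (i) is the case $r=d$.

\emph{Part (iii).}
Let $j_0=\lceil u^{-1/(2q)}\rceil\le d/4$. For $j\le j_0+1$ we have $\lambda_j\asymp j^{-1-2q}$ and $W(j-1)\asymp j^{-q}$. Therefore $w_j\asymp j^{-1-q}$ for $j\le j_0$, and $W(j_0)\asymp\sqrt u$.

Let $\beta_0(N)$ be the sum of all but the $N$ largest of the numbers $(ij)^{-1-q}$, $i,j\ge1$. There are $\asymp x\log(ex)$ pairs with $ij\le x$, so the $k$-th largest of these numbers is $\asymp(\log(ek)/k)^{1+q}$. Summing gives $\beta_0(N)\asymp N^{-q}\log^{1+q}(eN)$. In both arrays, the pairs with an index above $j_0$ have total mass $O(\sqrt u)$. Hence
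\[
\beta(N)+\sqrt u\asymp\beta_0(N)+\sqrt u .
\]
For $j>d/2$ we have $w_1w_j\gtrsim\sqrt u/d$, so $\beta(N)\gtrsim\sqrt u$ when $N\le d/4$. When $N>d/4$, we have $u\,g_K(N)\ge1$. Since $g_K(N)=N^\chi$, it follows that
\[
\psi_K\asymp\sqrt u+\min_{N\ge1}\big\{uN^\chi+N^{-q}\log^{1+q}(eN)\big\}.
\]
The two terms in the minimum balance at $N^{q+\chi}\asymp u^{-1}\log^{1+q}(1/u)$, which gives the stated rate. \qed

\end{document}
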